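\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\p}{\partial}
\newcommand{\qbic}{\mathrm{QBIC}}
\newcommand{\dimH}{\dim_{\mathrm H}}
\newcommand{\dd}{\mathfrak{d}}
\newcommand{\tes}{\hat\theta_{m,n}}

\title[The exceptional set of Bayesian model comparison]{The Hausdorff dimension of the set where Bayesian model comparison fails for dependent observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
By Doob's argument, Bayesian model comparison is consistent outside a null set of parameters. The argument says nothing more about this set, and it does not apply to a quasi-likelihood. We determine how large the exceptional set can be in generalized linear models whose bounded covariates depend on the past in an arbitrary way. Suppose that the true model has $p$ coefficients, that the smallest eigenvalue of the design is at least $n^{a-o(1)}$, and that the quasi-likelihood has the correct mean and variance and efficiency $\rho$. Then the marginal quasi-likelihood and the quasi-Bayesian information criterion are consistent outside a set of Hausdorff dimension at most $\min\{p,\,pa+(p-(p+1)a)/\rho\}$. Whenever an exceptional parameter can exist at all, an explicit design attains this dimension on a dense $G_\delta$ set. The same design is extremal for every polynomial rate of the posterior odds. For a correct likelihood the dimension is $p-a$, and this bound is extended to general dominated models.
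\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Generalized linear models (GLMs) are often fitted to data whose covariates depend on earlier responses. Time series with feedback, dose-finding trials, pricing experiments and contextual bandits are examples. Such data need not be stationary or mixing, and information may accumulate at different speeds in different directions.

Let $(X_j,Y_j)_{j\le n}$ be the observations, with $X_j\in\R^d$, and let $\HH_n$ be the logarithmic quasi-likelihood of a canonical GLM. Each candidate model is a set $m$ of covariates with a prior density $\pi_m$. The Bayesian principle prefers the model with the largest marginal quasi-likelihood $\int\exp\{\HH_n(\theta)\}\pi_m(\theta)d\theta$. Following Schwarz \cite{Sch78} and Lv and Liu \cite{LvLiu14}, Eguchi \cite{Egu16} expanded this integral for exponentially mixing data. He obtained the quasi-Bayesian information criterion (QBIC), whose penalty is the log-determinant of the observed information, and proved its consistency. His aim was a criterion that handles dependence and misspecification together.

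Once mixing is dropped, the general guarantee for the Bayesian principle is the martingale argument of Doob \cite{Doo49}; see Dawid \cite{Daw92} and Barron, Rissanen and Yu \cite{BRY98} for its use in model selection. It gives consistency at almost every parameter when the models can be distinguished and the likelihood is correct. Two questions remain. How large is the null set? What happens to it when the likelihood is replaced by a quasi-likelihood?

We answer both questions with one formula. Let the true model have $p$ coefficients, and let $\lambda_{\min}(\sum_{j\le n}X_jX_j')\ge n^{a-o(1)}$. Let the working model have the right mean and variance, and let $\rho\in(0,1]$ be the ratio of its information to the true Fisher information. For $a\le p/(p+1)$ we prove that
\begin{equation}\label{headline}
\max_{\text{designs}}\ \dimH\{\theta:\text{Bayesian selection is inconsistent at }\theta\}
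=\min\Big\{p,\ pa+\frac{p-(p+1)a}{\rho}\Big\},
\end{equation}
where $\dimH$ is Hausdorff dimension. For larger $a$ the set is empty. Formula \eqref{headline} is one point of a spectrum: for every $\tau$ we find the largest possible dimension of the set on which the posterior odds against the true model fail to be $o(n^{-\tau/2})$. A single design attains the whole spectrum.

For a correct likelihood, \eqref{headline} equals $p-a$. Thus Doob's null set always has positive codimension, and yet it can contain a dense $G_\delta$ set. Topologically generic inconsistency is familiar in infinite-dimensional problems since Freedman \cite{Fre65}. Here it occurs in a two-parameter logistic regression, although the maximum likelihood estimator converges at a polynomial rate at every parameter.

Consistency of Bayes factors is reviewed by Chib and Kuffner \cite{CK16}. The QBIC was extended to locally asymptotically quadratic models by Eguchi and Masuda \cite{EM18}, and strong consistency of criteria for weakly dependent GLMs was studied by Yang, Song and Zhang \cite{YSZ19}. For general feedback, Lai and Wei \cite{LW82} and Chen, Hu and Ying \cite{CHY99} proved consistency of estimators. P\"otscher \cite{Pot89} and Wei \cite{Wei92} gave sufficient conditions for consistent selection in linear models; Wei's Fisher information criterion already has a log-determinant penalty. More recent results include self-normalized bounds in terms of the condition number (Whitehouse, Wu and Ramdas \cite{WWR23}), minimax lower bounds (Khamaru {\it et al.} \cite{KDLMW21}), and Bernstein--von Mises theorems (Du, Nair and Janson \cite{DNJ25}). The closest results on exceptional sets concern Gaussian least squares. It converges at almost every parameter (Sternby \cite{Ste77}), and the null set can be nonempty (Nassiri-Toussi and Ren \cite{NR94}). We know of no earlier determination of the dimension of the exceptional set for model comparison.

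Two known ideas enter our proofs. The upper bound adapts the change of measure behind Rissanen's lower bound on redundancy \cite{Ris86,MF95,PP03} to a fractal measure on the parameter space. The extremal design develops the feedback mechanism of \cite[Example 1]{LW82}, which is tuned to one parameter value, into a rule that does not know the parameter.

Section \ref{setup} gives the setting and the behavior of the estimator. Section \ref{main} contains the stochastic expansion and the main theorems, and Section \ref{examples} gives examples. The theorems are proved in Section \ref{proofs} and three auxiliary lemmas in Section \ref{supp}.

\section{Quasi-maximum likelihood estimation under arbitrary dependence}\label{setup}

A prime denotes transposition and $\p$ differentiation. We write $x\lesssim y$ if $x\le Cy$ for a constant $C$. Put $\F_j=\sigma(X_i,Y_i;i\le j)$ and $V_n=\sum_{j\le n}X_jX_j'$.

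\subsection{Model setup}
The logarithmic quasi-likelihood and the observed information are
\[
\HH_n(\theta)=\sum_{j=1}^n\big(Y_jX_j'\theta-b(X_j'\theta)\big),\qquad
J_n(\theta)=\sum_{j=1}^n\p^2b(X_j'\theta)X_jX_j',\qquad\theta\in\R^d.
\]
The candidate models are the nonempty sets $m\subset\{1,\dots,d\}$, with parameter spaces $\Theta_m=\{\theta:\theta_i=0\text{ for }i\notin m\}$. A subscript $m$ on a vector or matrix restricts it to the coordinates in $m$.

\begin{ass}\label{A1}
The function $b$ is of class $C^3$ on $\R$, with $\p^2b>0$ and $|\p^3b|\lesssim\p^2b$.
\end{ass}

This covers Gaussian, logistic and Poisson regression. The responses are generated by a family of positive densities $f(y|\eta)=\exp l(y|\eta)$, $\eta\in\R$, with respect to a $\sigma$-finite measure. This need not be the exponential family determined by $b$. Derivatives of $l$ are taken in $\eta$.

\begin{ass}\label{A2}
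(i) The law $f(\cdot|\eta)$ has mean $\p b(\eta)$ and variance $\p^2b(\eta)$.

(ii) The function $l$ is $C^3$ in $\eta$. For each compact interval there are $c>0$ and a function $B$ such that, for $\eta$ in the interval, $|y|+\sum_{i=1}^3|\p^il(y|\eta)|\le B(y)$ and $E_\eta[e^{cB(Y)}]\le1/c$.

(iii) The Fisher information $I(\eta)=E_\eta[\p l(Y|\eta)^2]$ equals $\p^2b(\eta)/\rho$ for a constant $\rho>0$.
\end{ass}

Condition (ii) permits differentiation under the integral sign, so
\begin{equation}\label{bartlett}
E_\eta[\p l]=0,\qquad E_\eta[\p^2l]=-I(\eta),\qquad E_\eta[Y\p l]=\p^2b(\eta).
\end{equation}
We call $\rho$ the {\it efficiency} of the quasi-likelihood. By the Cauchy--Schwarz inequality $\rho\le1$, with equality exactly when $f$ is the working exponential family.

A {\it design} is a sequence of Markov kernels, not depending on $\theta$, that give the law of $X_j$ given $\F_{j-1}$. Under $P_\theta$ the covariates follow the design, and $Y_j$ has density $f(\cdot|X_j'\theta)$ given $\F_{j-1}\vee\sigma(X_j)$. Fix $a\in(0,1)$.

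\begin{ass}\label{A3}
The covariates are bounded by a constant, and for every $\theta$,
\[
\liminf_{n\to\infty}\frac{\log\lambda_{\min}(V_n)}{\log n}\ge a\qquad P_\theta\text{-a.s.}
\]
\end{ass}

Nothing else is assumed about the dependence.

\begin{rem}
In \cite{Egu16} the conditional mean may also be wrong, and the optimal parameter is defined through the limiting law of the covariates. An arbitrary design has no such law. We therefore keep the first two moments correct and let the rest of the distribution be misspecified.
\end{rem}

\subsection{Asymptotic behavior of the QMLE}
Fix a model $m_0$ with $|m_0|=p$, where $1\le p<d$. Let $\Theta^\circ$ be the set of parameters whose support is exactly $m_0$. The quasi-maximum likelihood estimator (QMLE) $\tes$ is the maximizer of $\HH_n$ on $\Theta_m$. When the true value $\theta$ is fixed, we write
\[
J_n=J_n(\theta),\qquad\|u\|_n^2=u'J_nu,\qquad\Delta_n=\p_\theta\HH_n(\theta).
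\]

\begin{thm}\label{qmle}
Let Assumptions \ref{A1}--\ref{A3} hold and let $\theta\in\Theta^\circ$. Then $P_\theta$-a.s.\ all the QMLEs exist and are unique for large $n$, and for $m\supset m_0$,
\[
|\tes-\theta|\le n^{-a/2+o(1)},\qquad
2\{\HH_n(\tes)-\HH_n(\theta)\}=\Delta_{m,n}'J_{m,n}^{-1}\Delta_{m,n}+o(1).
\]
\end{thm}

This is of the same type as the results in \cite{LW82,CHY99}. It shows that estimation has no exceptional parameters in our setting.

\section{Exceptional sets of the quasi-Bayesian information criterion}\label{main}

\subsection{Stochastic expansion}
The criterion of \cite{Egu16} is
\[
\qbic_n^{(m)}=-2\HH_n(\tes)+\log\det J_{m,n}(\tes).
\]
It is defined for all large $n$, almost surely. The margin in favor of the true model is
\[
D_n=\min_{m\ne m_0}\qbic_n^{(m)}-\qbic_n^{(m_0)}.
\]
Give each model a positive prior probability and a bounded, continuous, positive prior density $\pi_m$ on $\Theta_m$. Let $P(m|\F_n)$ be the posterior probabilities computed from $\HH_n$.

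\begin{thm}\label{expansion}
Let Assumptions \ref{A1}--\ref{A3} hold and let $\theta\in\Theta^\circ$. Then $P_\theta$-a.s., for $m\supset m_0$,
\[
\log\int_{\Theta_m}e^{\HH_n(\vartheta)}\pi_m(\vartheta)d\vartheta
=-\frac12\qbic_n^{(m)}+\frac{|m|}2\log2\pi+\log\pi_m(\theta)+o(1),
\]
and
\begin{equation}\label{odds}
\log\frac{1-P(m_0|\F_n)}{P(m_0|\F_n)}=-\frac12D_n+O(1).
\end{equation}
\end{thm}

So the QBIC reproduces the Bayesian comparison at every parameter. The failures described below belong to the Bayesian principle itself, for every choice of such priors.

\subsection{The dimension of the exceptional set}
For $\tau\in\R$ define the Borel set
\[
\EE(\tau)=\big\{\theta\in\Theta^\circ:\ P_\theta[D_n-\tau\log n\to\infty]<1\big\}.
\]
By \eqref{odds}, $\theta\notin\EE(\tau)$ means that the posterior odds against $m_0$ are $o(n^{-\tau/2})$ almost surely. In particular, $\EE(0)$ is the set on which Bayesian selection is inconsistent. Put
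\[
\tau_*=(p+1)a-p,\qquad\dd(\tau)=\min\Big\{p,\ pa+\frac{\tau-\tau_*}{\rho}\Big\}.
\]
The next two theorems are our main result.

\begin{thm}\label{upper}
Under Assumptions \ref{A1}--\ref{A3}, $\dimH\EE(\tau)\le\dd(\tau)$ for every $\tau\ge\tau_*$, and $\EE(\tau)$ is empty for $\tau<\tau_*$.
\end{thm}

\begin{thm}\label{lower}
Let Assumptions \ref{A1} and \ref{A2} hold. Let $p\ge1$, $a\in(0,1)$, $d=p+1$ and $m_0=\{1,\dots,p\}$. There is one design satisfying Assumption \ref{A3} with the following property. For every $\tau\ge\tau_*$ there is a dense $G_\delta$ subset $G(\tau)$ of $\Theta^\circ$ such that
\[
P_\theta\Big[\liminf_{n\to\infty}(D_n-\tau\log n)=-\infty\Big]=1\quad\text{for all }\theta\in G(\tau),
\]
and
\[
\dimH G(\tau)=\dimH\EE(\tau)=\dd(\tau).
\]
If $\dd(\tau)=p$, then $G(\tau)=\Theta^\circ$.
\end{thm}

The lower limit is attained along nonrandom sample sizes that depend on $\theta$. Hence, on $G(0)$, the posterior probability of the true model tends to zero along these sample sizes, and consistency in probability fails as well. Taking $\tau=0$ gives \eqref{headline} and the following classification.

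\begin{cor}\label{phases}
Put $a_1=p(1-\rho)/\{p(1-\rho)+1\}$ and $a_2=p/(p+1)$.
\begin{itemize}
\item[(i)] If $a\le a_1$, some design makes Bayesian selection inconsistent at every $\theta\in\Theta^\circ$.
\item[(ii)] If $a_1<a\le a_2$, the set $\EE(0)$ is Lebesgue null for every design. Its largest possible dimension is $pa+\{p-(p+1)a\}/\rho$, and it can contain a dense $G_\delta$ set.
\item[(iii)] If $a>a_2$, the set $\EE(0)$ is empty for every design.
\end{itemize}
\end{cor}

In particular, the almost-everywhere guarantee holds for all $a>0$ if and only if the likelihood is correct. The exceptional set also disappears abruptly: at $a=a_2$ it can still have dimension $p^2/(p+1)$.

\begin{rem}
The proof explains the formula as follows. Let $\Gamma_n=\log\det(I+n^{-a}V_{m_0,n})$, and let $A_n$ be the accumulated squared prediction error of the larger model. Up to small errors,
\[
D_n\ge a\log n-\Gamma_n+A_n,\qquad\Gamma_n\le p(1-a)\log n.
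\]
A design can lower the margin by choosing covariates at which the larger model happens to predict well. It cannot do so for too many parameters at once. At typical points of a set of dimension $s$, we show that $A_n$ is at least about $\rho\{\Gamma_n-(p-s)\log n\}$. For Theorem \ref{upper}, the equality in Assumption \ref{A2} (iii) can be weakened to $I\le\p^2b/\rho$.
\end{rem}

\subsection{General dominated models}
For a correct likelihood, the bound $p-a$ does not depend on the GLM structure. Let $P_\theta$, $\theta\in\R^{p+k}$, be laws on $\sigma(\bigcup_n\F_n)$ for an arbitrary filtration. Suppose that on $\F_n$ they have positive densities $\mathcal L_n(\theta)$, continuous in $\theta$, relative to a fixed law. Put $\Theta_0=\R^p\times\{0\}$, and let $T(r)$ be its $r$-neighborhood. Let $\pi_0$ be a continuous positive prior density on $\Theta_0$, and let $\Pi_1$ be a prior on $\R^{p+k}$ with $\Pi_1(T(r))=O(r^k)$.

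\begin{thm}\label{general}
Suppose that for every $\theta\in\Theta_0$ and $\epsilon>0$, the following hold $P_\theta$-a.s.\ for all large $n$:
\begin{itemize}
\item[(i)] $\mathcal L_n(\theta+u)\ge n^{-\epsilon}\mathcal L_n(\theta)$ for all $u\in\Theta_0$ with $|u|\le n^{-1/2-\epsilon}$;
\item[(ii)] the posterior under $\Pi_1$ gives mass at least $1/2$ to $T(n^{-a/2+\epsilon})$.
\end{itemize}
Then the Bayes factor $\int\mathcal L_nd\Pi_1\big/\int_{\Theta_0}\mathcal L_n\pi_0$ tends to zero $P_\theta$-a.s.\ for all $\theta\in\Theta_0$ outside a set of Hausdorff dimension at most $\max\{p-ka,0\}$.
\end{thm}

A correctly specified GLM with Gaussian priors satisfies (i) and (ii), by Lemma \ref{local} and the proof of Theorem \ref{expansion}. By Theorem \ref{lower}, the bound is therefore attained for $k=1$ and $a\le p/(p+1)$.

\section{Examples}\label{examples}

\subsection{Model selection in a correctly specified model}
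Consider logistic regression with success probability $1/(1+e^{-\theta_1-\theta_2w_j})$, where a bounded dose $w_j$ is chosen from the earlier outcomes. The question is whether $\theta_2=0$. Here $p=\rho=1$. Take $a=1/2$, so that both coefficients are estimated at rate $n^{-1/4+o(1)}$ or better.

Suppose that the dose has no effect. For every dosing rule, the posterior settles on this conclusion for all intercepts outside a set of dimension at most $1/2$. For the rule of Section \ref{pflower}, it infinitely often becomes nearly certain that the dose has an effect, and it does so for a dense $G_\delta$ set of intercepts of dimension exactly $1/2$. Apart from a small exploration term, that rule moves the dose in proportion to a rounding error of the running success rate.

\subsection{Model selection in a misspecified model}
Let $b(x)=x^2/2$ and $Y_j=X_j'\theta+\varepsilon_j$, where the errors are logistic with variance one. Then $\rho=9/\pi^2\approx0.91$. For $a=1/2$ the largest dimension of $\EE(0)$ is
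\[
\min\Big\{p,\ \frac p2+\frac{\pi^2(p-1)}{18}\Big\},
\]
whereas it is $p-1/2$ for Gaussian errors. When $p\ge12$, this mild misspecification lets one design defeat the QBIC at every parameter of the true model.

These are worst-case statements. The extremal design acts on very widely separated time scales, and we make no claim about moderate sample sizes.

\section{Proofs}\label{proofs}

We use three lemmas, which are proved in Section \ref{supp}.

\begin{lem}\label{local}
Under Assumptions \ref{A1}--\ref{A3}, the following hold $P_\theta$-a.s.
\begin{itemize}
\item[(i)] Both $\Delta_n'(I+V_n)^{-1}\Delta_n$ and $\Delta_n'J_n^{-1}\Delta_n$ are $O(\log n)$.
\item[(ii)] Uniformly in $\|u\|_n\le2\log n$, we have $|u|\le n^{-a/2+o(1)}$, $J_n(\theta+u)=\{1+O(n^{-a/3})\}J_n$ as quadratic forms, and
\[
\HH_n(\theta+u)-\HH_n(\theta)=\Delta_n'u-\tfrac12\|u\|_n^2+o(1).
\]
\item[(iii)] For large $n$ and $\|u\|_n\ge\log n$, we have $\HH_n(\theta+u)-\HH_n(\theta)\le-\frac14\|u\|_n\log n$.
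\end{itemize}
\end{lem}

\begin{lem}\label{moments}
Let Assumptions \ref{A1} and \ref{A2} hold, let $\eta$ range over a compact interval, and put $v=\p^2b(\eta)$. Let $\nu$ be a probability measure on $[-r,r]$ with mean $g$ and second moment $q$, and put
\[
F(y)=\int\exp\{y\delta-b(\eta+\delta)+b(\eta)\}\,\nu(d\delta).
\]
There are $r_0,C>0$, depending only on $b$, $f$ and the interval, such that for $r\le r_0$ and $0<\alpha<1$,
\begin{align*}
\log E_\eta[F(Y)^\alpha]&\le-\frac{\alpha(1-\alpha)}2vg^2+Crq,\\
\log E_\eta\Big[\Big(\frac{f(Y|\eta)}{f(Y|\eta+g)}\Big)^\alpha\Big]&\le\frac{\alpha(1+\alpha)}{2\rho}vg^2+Crq.
\end{align*}
\end{lem}

\begin{lem}\label{logavg}
Let $(\xi_j,\zeta_j)$ be i.i.d.\ centered pairs with finite fourth moments and running means $\bar\xi_j,\bar\zeta_j$. Then $\sum_{j=2}^n(1-1/j)\bar\xi_{j-1}\bar\zeta_{j-1}$ has mean $E[\xi_1\zeta_1]\log n+O(1)$ and variance $O(\log n)$.
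\end{lem}

We also use three standard results.
\begin{itemize}
\item {\it Ville's inequality.} A nonnegative supermartingale with initial mean $c$ ever reaches the level $x$ with probability at most $c/x$.
\item {\it Frostman's lemma} \cite[Theorem 8.8]{Mat95}. A Borel set of dimension greater than $s>0$ contains the compact support of a probability measure $\mu$ such that
\begin{equation}\label{frostman}
\mu(\text{any ball of radius }r)\lesssim r^s.
\end{equation}
\item {\it The Brascamp--Lieb inequality} \cite{BL76}. A density proportional to $e^{-U}$ on a convex set, with $\p^2U\ge M$ for a fixed positive definite matrix $M$, has covariance matrix at most $M^{-1}$.
\end{itemize}

\subsection{Proof of Theorems \ref{qmle} and \ref{expansion}}
For large $n$ the function $\HH_n$ is strictly concave, and it tends to $-\infty$ at infinity by Lemma \ref{local} (iii). Hence every QMLE exists and is unique.

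Let $m\supset m_0$. Part (iii) gives $\|\tes-\theta\|_n<\log n$. By (i), the maximizer $J_{m,n}^{-1}\Delta_{m,n}$ of the quadratic function in (ii) also has norm less than $\log n$. Theorem \ref{qmle} now follows from (ii), and so does
\begin{equation}\label{qbicquad}
\qbic_n^{(m)}+2\HH_n(\theta)=\log\det J_{m,n}-\Delta_{m,n}'J_{m,n}^{-1}\Delta_{m,n}+o(1)=O(\log n).
\end{equation}
Expanding at the QMLE, for $u\in\Theta_m$ we get
\begin{equation}\label{atmle}
\HH_n(\tes+u)-\HH_n(\tes)=-\tfrac12\{1+o(1)\}\|u\|_n^2\qquad(\|u\|_n\le\log n).
\end{equation}
By concavity the left side is at most $(1-\|u\|_n)/4$ for all $u\in\Theta_m$. The substitution $u=J_{m,n}^{-1/2}z$ and dominated convergence give the expansion of the integral.

If $m\not\supset m_0$, then $u=\tes-\theta$ satisfies $|u|\ge\min_{i\in m_0}|\theta_i|$ and $\|u\|_n\ge n^{a/2-o(1)}|u|$. Assumption \ref{A1} gives $\log\det J_{m,n}(\tes)\ge-C|u|$ for large $n$. By Lemma \ref{local} (iii), both $\HH_n(\theta)-\HH_n(\tes)$ and $\qbic_n^{(m)}+2\HH_n(\theta)$ eventually exceed $n^{a/3}$. The marginal quasi-likelihood of $m$ is at most $\exp\HH_n(\tes)$. In view of \eqref{qbicquad}, these models are negligible on both sides of \eqref{odds}, which follows.\qed

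\subsection{Proof of Theorem \ref{upper}}
Fix $m\supsetneq m_0$ and put $D_n^{(m)}=\qbic_n^{(m)}-\qbic_n^{(m_0)}$. We prove two statements:
\begin{align}
\liminf_n D_n^{(m)}/\log n&\ge\tau_*&&P_\theta\text{-a.s., for every }\theta\in\Theta^\circ;\label{every}\\
\liminf_n D_n^{(m)}/\log n&\ge\tau_*+\rho(s-pa)&&P_\theta\text{-a.s., for $\mu$-a.e.\ }\theta.\label{mue}
\end{align}
Here $\mu$ is any probability measure with compact support in $\Theta^\circ$ that satisfies \eqref{frostman}, with $s\le p$.

These statements suffice. By the preceding proof, models not containing $m_0$ play no role in $D_n$. Hence \eqref{every} shows that $\EE(\tau)$ is empty for $\tau<\tau_*$. If $\dimH\EE(\tau)>s>\dd(\tau)$, then $\tau_*+\rho(s-pa)>\tau$, and a Frostman measure on $\EE(\tau)$ contradicts \eqref{mue}.

\smallskip
{\it Step 1: a family of predictors.}
Restrict $\theta$ to a compact subset of $\Theta^\circ$, and fix $a'\in(0,a)$ and $\alpha\in(0,1/2)$. For $N=2^k$ put $L=\log N$ and $\lambda=N^{a'}$. Cover the compact set by $O(\lambda^{p/2})$ disjoint cubes in $\Theta_{m_0}$ of diameter $\lambda^{-1/2}$, each of which meets the set.

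For such a cube $K$, with center $\theta_K$, let $\Pi_K$ be the probability measure on $\Theta_m$ with density proportional to
\[
\exp(-\lambda|\vartheta-\theta_K|^2/2)\,1\{|\vartheta-\theta_K|\le2\lambda^{-1/2}\}.
\]
Let $\Pi_{K,t}\propto e^{\HH_t}\Pi_K$ be the quasi-posterior, and let $\bar\theta_{K,t}$ be its mean. Let $Q_K$ be the law of the data when the covariates follow the design and $Y_t$ is drawn from $f(\cdot|X_t'\bar\theta_{K,t-1})$. These objects depend on $K$ but not on the position of $\theta$ in $K$.

For $\theta\in K$ define
\begin{gather*}
g_t=X_t'(\bar\theta_{K,t-1}-\theta),\qquad A_t=\sum_{j\le t}\p^2b(X_j'\theta)g_j^2,\qquad\Gamma_t=\log\det(I+V_{m_0,t}/\lambda),\\
Z_t=\int e^{\HH_t(\vartheta)-\HH_t(\theta)}\Pi_K(d\vartheta),\qquad
\Lambda_t=\prod_{j\le t}\frac{f(Y_j|X_j'\theta)}{f(Y_j|X_j'\theta+g_j)}=\frac{dP_\theta}{dQ_K}\Big|_{\F_t}.
\end{gather*}
Since the covariates are bounded,
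\begin{equation}\label{gammamax}
\Gamma_t\le p(1-a')L+O(1)\qquad(t\le2N).
\end{equation}

\smallskip
{\it Step 2: both likelihood ratios are controlled by $A_t$.}
Apply Lemma \ref{moments} conditionally on $\F_{t-1}\vee\sigma(X_t)$. Take $\eta=X_t'\theta$, and let $\nu$ be the law of $X_t'(\vartheta-\theta)$ under $\Pi_{K,t-1}$. Then $F(Y_t)=Z_t/Z_{t-1}$, the mean of $\nu$ is $g_t$, and we may take $r=O(\lambda^{-1/2})$. Write $q_t$ for the second moment of $\nu$. For large $N$, the processes
\[
Z_t^\alpha\exp\Big\{\frac{\alpha(1-\alpha)}2A_t-Cr\sum_{j\le t}q_j\Big\},\qquad
\Lambda_t^\alpha\exp\Big\{-\frac{\alpha(1+\alpha)}{2\rho}A_t-Cr\sum_{j\le t}q_j\Big\}
\]
are $P_\theta$-supermartingales starting at one. By Ville's inequality and the Borel--Cantelli lemma, almost surely both stay below $k^2$ for all large $k$.

On its support, the negative log-density of $\Pi_{K,j-1}$ has Hessian at least $\lambda I+cV_{m,j-1}$, for a constant $c>0$. The Brascamp--Lieb inequality gives
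\[
q_j-g_j^2\le X_{m,j}'(\lambda I+cV_{m,j-1})^{-1}X_{m,j}
\lesssim\log\frac{\det(\lambda I+cV_{m,j})}{\det(\lambda I+cV_{m,j-1})}.
\]
The last step uses the matrix determinant lemma and the boundedness of the middle term. Summing, we obtain $\sum_{j\le t}q_j\lesssim A_t+L$ for $t\le2N$. Since $rL\to0$, almost surely for large $N$ and all $t\le2N$,
\begin{align}
2\log Z_t&\le-(1-2\alpha)A_t+O(\log L),\label{Zbound}\\
2\log\Lambda_t&\le\frac{1+2\alpha}\rho A_t+O(\log L).\label{Lbound}
\end{align}

\smallskip
{\it Step 3: the margin in terms of $A_n$.}
Let $N<n\le2N$. By Lemma \ref{local}, the ellipsoid $\{\vartheta\in\Theta_m:\|\vartheta-\tes\|_n\le1\}$ lies within distance $n^{-a/2+o(1)}$ of $\theta$. Since $a'<a$, it is eventually inside the support of $\Pi_K$, where the density is at least a constant times $\lambda^{|m|/2}$. Integrating over this ellipsoid and using \eqref{atmle},
\[
2\log Z_n\ge-\qbic_n^{(m)}-2\HH_n(\theta)+|m|\log\lambda-O(1).
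\]
By \eqref{qbicquad}, $\qbic_n^{(m_0)}+2\HH_n(\theta)\le p\log\lambda+\Gamma_n+O(1)$. Combining these bounds with \eqref{Zbound} and $|m|\ge p+1$, we get
\begin{equation}\label{margin}
D_n^{(m)}\ge a'L-\Gamma_n+(1-2\alpha)A_n-O(\log L).
\end{equation}
Now use $A_n\ge0$ and \eqref{gammamax}, and let $a'\uparrow a$ along a sequence. This proves \eqref{every}.

\smallskip
{\it Step 4: confidence sets of small $\mu$-measure.}
For $t\le2N$ put $M_t=\lambda I+V_{m_0,t}$ and $S_t(\vartheta)=(\p_\theta\HH_t(\vartheta))_{m_0}$. Define
\[
E_{K,t}=\{\vartheta\in K:S_t(\vartheta)'M_t^{-1}S_t(\vartheta)\le L^2\}.
\]
This set depends only on $K$ and the data. By Lemma \ref{local} (i), $P_\theta$-a.s.\ for large $N$,
\begin{equation}\label{cover}
\theta\in E_{K,t}\quad\text{for all }t\le2N,\text{ where $K$ is the cube containing $\theta$}.
\end{equation}

Let $\vartheta_1,\vartheta_2\in E_{K,t}$, $u=(\vartheta_1-\vartheta_2)_{m_0}$ and $x^2=u'M_tu$. Since $\lambda|u|^2\le1$,
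\[
x^2-1\le u'V_{m_0,t}u\lesssim u'\{S_t(\vartheta_2)-S_t(\vartheta_1)\}\le2Lx.
\]
Hence $x\lesssim L$, and $E_{K,t}$ lies in a translate of the ellipsoid $\{u'M_tu\le CL^2\}$. The eigenvalues of $M_t$ are $O(N)$. So this ellipsoid is covered by $O(L^pN^{p/2}(\det M_t)^{-1/2})$ balls of radius $N^{-1/2}$. By \eqref{frostman}, for every realization of the data,
\begin{equation}\label{small}
\mu(E_{K,t})\lesssim L^pN^{(p-s)/2}\lambda^{-p/2}e^{-\Gamma_t/2}.
\end{equation}

\smallskip
{\it Step 5: a lower bound on $A_n$ for $\mu$-almost every $\theta$.}
For integers $i\ge1$ let $T_i=\inf\{t:\Gamma_t\ge i\}$. These are stopping times. By \eqref{gammamax}, $T_i\le2N$ is possible only for $i=O(L)$. Put $\kappa_i=e^{i/2}N^{-(p-s)/2-\alpha}$, and for $\theta\in K$ consider the event
\[
B_{N,i}(\theta)=\{T_i\le2N,\ \theta\in E_{K,T_i},\ \Lambda_{T_i}\le\kappa_i\}.
\]
A change of measure at time $T_i$ gives
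\[
P_\theta[B_{N,i}(\theta)]\le\kappa_i\,Q_K[T_i\le2N,\ \theta\in E_{K,T_i}].
\]
The measure $Q_K$ is the same for all $\theta\in K$. Fubini's theorem and \eqref{small} therefore yield
\[
\int_KP_\theta[B_{N,i}(\theta)]\,\mu(d\theta)
\le\kappa_iE_{Q_K}\big[\mu(E_{K,T_i});\,T_i\le2N\big]\lesssim L^pN^{-\alpha}\lambda^{-p/2}.
\]
The sum over $K$ and $i$ is $O(L^{p+1}N^{-\alpha})$, which is summable over $N=2^k$. Thus, for $\mu$-a.e.\ $\theta$, $P_\theta$-a.s.\ none of these events occurs once $N$ is large. By \eqref{cover}, $\Lambda_{T_i}>\kappa_i$ whenever $T_i\le2N$.

For $N<n\le2N$ take $i=\lfloor\Gamma_n\rfloor$. Then $T_i\le n$ and $A_n\ge A_{T_i}$, so \eqref{Lbound} gives
\[
A_n\ge\frac\rho{1+2\alpha}\{\Gamma_n-(p-s+2\alpha)L\}-O(\log L).
\]
If $\Gamma_n<1$ this inequality is trivial. Substitute it into \eqref{margin}. The resulting coefficient of $\Gamma_n$ is negative, so \eqref{gammamax} gives
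\[
\liminf_n\frac{D_n^{(m)}}{\log n}\ge(p+1)a'-p+\rho\,\frac{1-2\alpha}{1+2\alpha}(s-pa'-2\alpha).
\]
Letting $a'\uparrow a$ and $\alpha\downarrow0$ along sequences proves \eqref{mue}.\qed

\subsection{Proof of Theorem \ref{lower}}\label{pflower}

{\it Step 1: the design.}
Choose a countable dense subset of $[a,1]$ containing $a$ and $1$. Let $(\beta_k)_{k\ge1}$ be a sequence in this set that takes each of its values infinitely often. Put $N_0=0$ and
\[
N_k=\lceil\exp(k^k)\rceil,\quad L_k=\log N_k,\quad a_k=\frac{ak}{k+1},\quad c_k=N_k^{a_k/2},\quad h_k=L_kN_k^{-\beta_k/2}.
\]
Note that $L_{k-1}=o(L_k)$.

The design visits $p$ arms in cyclic order. At the $j$th visit to arm $i$ it uses the covariate $(\mathbf e_i',w_{i,j})'$, where $\mathbf e_i$ is the $i$th unit vector of $\R^p$. Each arm follows the same rule and uses only its own responses, so we drop $i$. Bars denote running means within the arm, with $\bar w_0=0$. Put $\hat\eta_j=(\p b)^{-1}(\bar Y_j)$ when this is defined.

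For $N_{k-1}<j\le N_k$ define the signal
\[
u_j=\begin{cases}
0,&j\le N_k^a,\\[2pt]
-\dfrac\rho{j-1}\displaystyle\sum_{t<j}\p l(Y_t|\hat\eta_{j-1}),&N_k^a<j\le N_k^{\beta_k},\\[10pt]
\bar Y_{j-1}-[\bar Y_{j-1}]_k,&N_k^{\beta_k}<j,
\end{cases}
\]
where $[y]_k$ is the point of $h_k\mathbb Z$ nearest to $y$, with ties broken upward. Let
\[
\phi_j=-c_ku_j/\p^2b(\hat\eta_{j-1}),
\]
and replace $\phi_j$ by zero if it is undefined or exceeds $L_k^{-2}$ in absolute value. With $\mathrm{sgn}(0)=1$, set
\[
z_j=\phi_j+\mathrm{sgn}(\phi_j)\,j^{(a_k-1)/2},\qquad w_j=\bar w_{j-1}+z_j.
\]

The middle signal is the difference between the sample mean and an efficient one-step estimate of the mean. It reveals a fraction $1-\rho$ of the variance of the error of $\bar Y_{j-1}$. The last signal reveals essentially the whole error, but only when the true mean is very close to the grid.

\smallskip
{\it Step 2: Assumption \ref{A3} holds for every sequence of responses.}
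We have $|z_j|\le2$ and $\bar w_j=\sum_{t\le j}z_t/t$. Also
\[
\sum_j\frac{|z_j|}j\le\sum_jj^{(a-3)/2}+\sum_k\frac{1+L_k}{L_k^2}<\infty.
\]
Hence the covariates are bounded. The usual updating formulas for centered sums give
\begin{align}
S(j)&:=\sum_{t\le j}(w_t-\bar w_j)^2=\sum_{t=2}^j\Big(1-\frac1t\Big)z_t^2,\label{SS}\\
R(j)&:=\sum_{t\le j}(w_t-\bar w_j)Y_t=\sum_{t=2}^j\Big(1-\frac1t\Big)z_t(Y_t-\bar Y_{t-1}).\label{SP}
\end{align}
Since $z_t^2\ge t^{a_k-1}$ for $N_{k-1}<t\le N_k$, and $a_k\to a$, we have $S(j)\ge j^{a-o(1)}$. If arm $i$ has been visited $j_i$ times by time $n$, the quadratic form of $V_n$ at $(x,y)\in\R^p\times\R$ is
\[
\sum_{i=1}^p\{j_i(x_i+y\bar w_{i,j_i})^2+y^2S_i(j_i)\}.
\]
The running means are bounded, so $\lambda_{\min}(V_n)\ge n^{a-o(1)}$.

\smallskip
{\it Step 3: the sums within one arm.}
Fix $\theta\in\Theta^\circ$. Call $k$ {\it resonant} if $\beta_k=1$ or
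\begin{equation}\label{resonant}
\max_{i\le p}\mathrm{dist}\big(\p b(\theta_i),h_k\mathbb Z\big)<N_k^{-1/2}.
\end{equation}
In this step and the next, $k\to\infty$ through resonant indices. The $O$-terms hold $P_\theta$-a.s., and we write $N,L,c$ for $N_k,L_k,c_k$.

Because $\theta_{p+1}=0$, the responses in arm $i$ are i.i.d.\ with density $f(\cdot|\theta_i)$. Put
\[
v=\p^2b(\theta_i),\qquad\varepsilon_j=Y_j-\p b(\theta_i),\qquad\zeta_j=\varepsilon_j-\rho\,\p l(Y_j|\theta_i).
\]
By \eqref{bartlett} and $\rho I(\theta_i)=v$,
\begin{equation}\label{covs}
E[\varepsilon_j^2]=v,\qquad E[\zeta_j^2]=E[\zeta_j\varepsilon_j]=(1-\rho)v.
\end{equation}
The law of the iterated logarithm gives $\hat\eta_j-\theta_i=\bar\varepsilon_j/v+O(j^{-1}\log^2j)$. Expand the score around $\theta_i$, using \eqref{bartlett} for the linear term and Assumption \ref{A2} (ii) for the remainder. This gives
\[
-\frac\rho j\sum_{t\le j}\p l(Y_t|\hat\eta_j)=\bar\zeta_j+O(j^{-1}\log^2j).
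\]
For $N^{\beta_k}<j\le N$, the law of the iterated logarithm also gives $|\bar\varepsilon_{j-1}|+N^{-1/2}<h_k/2$ for large $k$. By \eqref{resonant}, $u_j=\bar\varepsilon_{j-1}+O(N^{-1/2})$ in this range.

Define $U_j=0$ for $j\le N^a$, $U_j=\bar\zeta_{j-1}$ for $N^a<j\le N^{\beta_k}$, and $U_j=\bar\varepsilon_{j-1}$ for $N^{\beta_k}<j\le N$. For $N^a<j\le N$ we have
\[
c|u_j|=O(LN^{(a_k-a)/2})=o(L^{-2}),
\]
so $\phi_j$ is eventually not truncated. Consequently
\begin{equation}\label{zexp}
z_j=-\frac cvU_j+r_j\quad(j\le N),\qquad\sum_{j\le N}r_j^2=O(c^2).
\end{equation}
Indeed, the indices $j\le N_{k-1}$ contribute at most $4N_{k-1}=N^{o(1)}$ to the last sum. The terms $j^{(a_k-1)/2}$ contribute $O(N^{a_k})$. The errors in $u_j$ and in $\p^2b(\hat\eta_{j-1})$ contribute $O(c^2)\sum_{j\le N}(j^{-2}\log^4j+N^{-1})$.

Put $\gamma_k=(1-\rho)(\beta_k-a)+1-\beta_k$. Apply Lemma \ref{logavg} at $\lfloor N^a\rfloor$, $\lfloor N^{\beta_k}\rfloor$ and $N$. By Chebyshev's inequality, a deviation larger than $L^{3/4}$ has probability $O(L^{-1/2})$, which is summable in $k$. With \eqref{covs} we obtain
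\[
\sum_{j=2}^N\Big(1-\frac1j\Big)U_j^2=v\gamma_kL+O(L^{3/4}),\qquad
\sum_{j=2}^N\Big(1-\frac1j\Big)U_j\bar\varepsilon_{j-1}=v\gamma_kL+O(L^{3/4}),
\]
and $\sum_{j=2}^N\bar\varepsilon_{j-1}^2=O(L)$. In particular, $\sum_{j\le N}z_j^2=O(c^2L)$.

The $z_j$ are predictable. Stopping before $\sum z_j^2$ exceeds $c^2L^{5/4}$ and applying Chebyshev's inequality gives
\[
P_\theta\Big[\Big|\sum_{j=2}^N\Big(1-\frac1j\Big)z_j\varepsilon_j\Big|>cL^{3/4},\ \sum_{j\le N}z_j^2\le c^2L^{5/4}\Big]\le vL^{-1/4}.
\]
This is also summable in $k$, so the martingale sum is $O(cL^{3/4})$.

Now insert \eqref{zexp} into \eqref{SS} and \eqref{SP}, note that $Y_j-\bar Y_{j-1}=\varepsilon_j-\bar\varepsilon_{j-1}$, and bound the terms containing $r_j$ by the Cauchy--Schwarz inequality. We find
\begin{equation}\label{sums}
vS(N)=c^2\{\gamma_kL+O(L^{3/4})\},\qquad R(N)=c\{\gamma_kL+O(L^{3/4})\}.
\end{equation}

\smallskip
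{\it Step 4: the margin.}
Let $n=pN$, and put $S^*=\sum_i\p^2b(\theta_i)S_i(N)$ and $R^*=\sum_iR_i(N)$. Then $S^*$ is the Schur complement of $J_{m_0,n}$ in $J_n$, and block inversion gives
\[
\Delta_n'J_n^{-1}\Delta_n-\Delta_{m_0,n}'J_{m_0,n}^{-1}\Delta_{m_0,n}
=\frac{(R^*)^2}{S^*}\ge\frac{2R^*}c-\frac{S^*}{c^2}=p\gamma_kL+O(L^{3/4}).
\]
By \eqref{sums}, $\log S^*\le a_kL+O(\log L)$. Moreover, $a-p\gamma_k=\tau_*+p\rho(\beta_k-a)$. Comparing $m_0$ with the full model in \eqref{qbicquad}, we conclude that
\begin{equation}\label{fail}
D_{pN_k}\le\{\tau_*+p\rho(\beta_k-a)\}L_k-\frac{aL_k}{k+1}+O(L_k^{3/4}).
\end{equation}
Since $L_k\ge k^k$, the sum of the last two terms tends to $-\infty$.

\smallskip
{\it Step 5: the set of resonant parameters.}
Given $\tau\ge\tau_*$, put $\beta=\dd(\tau)/p\in[a,1]$, so that $\tau_*+p\rho(\beta-a)\le\tau$. Choose an infinite set $\mathcal K$ of indices along which $\beta_k\le\beta$ and $\beta_k\to\beta$. If $\beta=1$, take $\mathcal K=\{k:\beta_k=1\}$.

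Let $G(\tau)$ be the set of $\theta\in\Theta^\circ$ for which infinitely many $k\in\mathcal K$ are resonant. By \eqref{fail}, for such $\theta$ we have $D_n-\tau\log n\to-\infty$ almost surely along the corresponding $n=pN_k$. If $\beta=1$, then $G(\tau)=\Theta^\circ$. In general, $\p b$ is a diffeomorphism onto an open interval, condition \eqref{resonant} is open, and $h_k\to0$. By Baire's theorem, $G(\tau)$ is a dense $G_\delta$ subset of $\Theta^\circ$.

For the dimension we use \cite[Example 4.6]{Fal03}. Suppose that in a nested construction each interval of level $i-1$ contains at least $\ell_i\ge2$ intervals of level $i$, separated by gaps of at least $\delta_i$, with $\delta_i$ strictly decreasing. Then the limit set has dimension at least
\[
\liminf_{i\to\infty}\frac{\log(\ell_1\cdots\ell_{i-1})}{-\log(\ell_i\delta_i)}.
\]
Start from a nondegenerate compact interval in $\p b((0,\infty))$, and enumerate the sufficiently large elements of $\mathcal K$ as $k_1<k_2<\cdots$. At level $i$, keep the closed intervals of length $N_{k_i}^{-1/2}$ that are centered on $h_{k_i}\mathbb Z$ and lie in the previous level. We may take $\delta_i=h_{k_i}/2$ and
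\[
\ell_i\asymp N_{k_{i-1}}^{-1/2}/h_{k_i}=N_{k_i}^{\beta/2+o(1)}.
\]
Then $\ell_i\delta_i\asymp N_{k_{i-1}}^{-1/2}$, so the limit set $\mathcal C$ has dimension at least $\beta$.

The dimension of a product is at least the sum of the dimensions \cite[Product formula 7.2]{Fal03}, so $\dimH\mathcal C^p\ge p\beta$. The preimage of $\mathcal C^p$ under the coordinatewise map $\p b$ has the same dimension and lies in $G(\tau)$. Hence $\dimH G(\tau)\ge\dd(\tau)$. Since $G(\tau)\subset\EE(\tau)$, Theorem \ref{upper} gives both equalities.\qed

\subsection{Proof of Theorem \ref{general}}
The exceptional set is Borel. Suppose that its dimension exceeds some $s>\max\{p-ka,0\}$, and let $\mu$ be a measure on it satisfying \eqref{frostman}. We work under the joint law in which $\theta\sim\mu$ and the data follow $P_\theta$. Write $Z_n^\mu$, $Z_n^0$ and $Z_n^1$ for the integrals of $\mathcal L_n$ against $\mu$, $\pi_0$ and $\Pi_1$. Fix $\epsilon\in(0,a/2)$.

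For $N=2^i$, the process
\[
\frac1{Z_n^\mu}\int_{T(N^{-a/2+\epsilon})}\mathcal L_n\,d\Pi_1,\qquad n\ge1,
\]
is a nonnegative $(\F_n)$-martingale with mean $O(N^{-ka/2+k\epsilon})$. By Ville's inequality and the Borel--Cantelli lemma, its supremum is at most $N^{-ka/2+(k+1)\epsilon}$ for all large $i$. Applying (ii) for $N<n\le2N$ gives, almost surely,
\[
Z_n^1\lesssim n^{-ka/2+(k+1)\epsilon}Z_n^\mu\qquad\text{for large }n.
\]

Let $G_n$ be the random set of points of $\Theta_0$ at which the inequality in (i) holds. Then $1\{\theta\in G_n\}\to1$ almost surely. By dominated convergence for conditional expectations, the posterior mass of $G_n$ under the prior $\mu$ tends to one almost surely. Put $r=n^{-1/2-\epsilon}$. For large $n$,
\[
Z_n^\mu\le2\int_{G_n}\mathcal L_n\,d\mu
\lesssim n^\epsilon r^{-p}\iint_{\vartheta\in\Theta_0,\ |\vartheta-x|\le r}\mathcal L_n(\vartheta)\,d\vartheta\,\mu(dx)
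\lesssim n^\epsilon r^{s-p}Z_n^0.
\]
The last step uses Fubini's theorem, \eqref{frostman}, and the lower bound on $\pi_0$ near the support of $\mu$.

Thus $Z_n^1/Z_n^0\le n^{(p-s-ka)/2+O(\epsilon)}$ eventually, and this tends to zero for small $\epsilon$. So $\mu$-almost no $\theta$ is exceptional, which is a contradiction.\qed

\section{Supplementary Material}\label{supp}

\subsection{Proof of Lemma \ref{local}}
We use Lai and Wei \cite[Lemma 1]{LW82}. Let $(\varepsilon_j)$ be martingale differences with bounded conditional third absolute moments, let $(x_j)$ be predictable vectors, and let $W_n=\sum_{j\le n}x_jx_j'$ be eventually invertible with $\lambda_{\max}(W_n)\to\infty$. Then almost surely
\[
\Big(\sum_{j\le n}x_j\varepsilon_j\Big)'W_n^{-1}\Big(\sum_{j\le n}x_j\varepsilon_j\Big)=O(\log\lambda_{\max}(W_n)).
\]
Apply this to $\varepsilon_j=Y_j-\p b(X_j'\theta)$ and the filtration $\F_j\vee\sigma(X_{j+1})$, after prefixing $d$ noiseless observations at the unit vectors. This gives the first bound in (i). The second follows because $J_n\gtrsim I+V_n$ for large $n$.

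Assumption \ref{A1} and the boundedness of the covariates give
\[
e^{-C|u|}J_n\le J_n(\theta+u)\le e^{C|u|}J_n.
\]
Since $|u|\le n^{-a/2+o(1)}\|u\|_n$, Taylor's formula proves (ii).

When $\|u\|_n=\log n$, parts (i) and (ii) bound $\HH_n(\theta+u)-\HH_n(\theta)$ by $O(\log^{3/2}n)-\frac12\log^2n$. This is eventually at most $-\frac14\log^2n$. Concavity along rays from $\theta$ gives (iii).\qed

\subsection{Proof of Lemma \ref{moments}}
Put $\varepsilon=Y-\p b(\eta)$ and $W=F(Y)-1$. The exponent in the definition of $F$ is $\varepsilon\delta-v\delta^2/2+O(|\delta|^3)$, with a remainder that does not involve $Y$. By Assumption \ref{A2}, $E_\eta[e^{\varepsilon\delta}]=1+v\delta^2/2+O(|\delta|^3)$. Hence $E_\eta[W]=O(rq)$. Moreover,
\[
|W-\varepsilon g|\lesssim q(1+\varepsilon^2)e^{r|\varepsilon|}.
\]
Since $g^2\le q\le r^2$, for small $r$ we get $E_\eta[W^2]=vg^2+O(rq)$ and $E_\eta[|W|^3]=O(rq)$.

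The fourth derivative of $(1+x)^\alpha$ is negative for $x>-1$, so
\[
(1+x)^\alpha\le1+\alpha x-\tfrac12\alpha(1-\alpha)x^2+|x|^3.
\]
Taking $x=W$ and then expectations proves the first inequality.

For the second, Assumption \ref{A2} (ii) gives
\[
l(Y|\eta)-l(Y|\eta+g)=-g\,\p l(Y|\eta)-\tfrac12g^2\p^2l(Y|\eta)+O(|g|^3B(Y)),
\]
and the left side is at most $|g|B(Y)$ in absolute value. Expanding the exponential and using \eqref{bartlett}, we find that the expectation equals
\[
1+\tfrac12\alpha(1+\alpha)I(\eta)g^2+O(|g|^3).
\]
Finally, $I(\eta)=v/\rho$ and $|g|^3\le rq$.\qed

\subsection{Proof of Lemma \ref{logavg}}
The $j$th term has mean $E[\xi_1\zeta_1]/j$. For the variance, polarization reduces the problem to the case $\zeta=\xi$. For $i\le j$, the variable $\bar\xi_j-(i/j)\bar\xi_i$ is centered and independent of $\bar\xi_i$. Therefore
\[
\mathrm{cov}(\bar\xi_i^2,\bar\xi_j^2)=(i/j)^2\,\mathrm{var}(\bar\xi_i^2)=O(j^{-2}).
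\]
The sum over $i\le j\le n$ is $O(\log n)$.\qed

\begin{thebibliography}{99}
\bibitem{BRY98} A. Barron, J. Rissanen and B. Yu, The minimum description length principle in coding and modeling, {\it IEEE Trans. Inform. Theory} 44 (1998), 2743--2760.
\bibitem{BL76} H. J. Brascamp and E. H. Lieb, On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, {\it J. Funct. Anal.} 22 (1976), 366--389.
\bibitem{CHY99} K. Chen, I. Hu and Z. Ying, Strong consistency of maximum quasi-likelihood estimators in generalized linear models with fixed and adaptive designs, {\it Ann. Statist.} 27 (1999), 1155--1163.
\bibitem{CK16} S. Chib and T. A. Kuffner, Bayes factor consistency, arXiv:1607.00292.
\bibitem{Daw92} A. P. Dawid, Prequential analysis, stochastic complexity and Bayesian inference, in {\it Bayesian Statistics 4}, Oxford University Press, 1992, 109--125.
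\bibitem{Doo49} J. L. Doob, Application of the theory of martingales, in {\it Le Calcul des Probabilit\'es et ses Applications}, CNRS, 1949, 23--27.
\bibitem{DNJ25} K. Du, Y. Nair and L. Janson, Bernstein--von Mises for adaptively collected data, arXiv:2511.06639.
\bibitem{Egu16} S. Eguchi, Model comparison for generalized linear models with dependent observations, arXiv:1601.01082.
\bibitem{EM18} S. Eguchi and H. Masuda, Schwarz type model comparison for LAQ models, {\it Bernoulli} 24 (2018), 2278--2327.
\bibitem{Fal03} K. Falconer, {\it Fractal Geometry}, 2nd ed., Wiley, 2003.
\bibitem{Fre65} D. A. Freedman, On the asymptotic behavior of Bayes estimates in the discrete case II, {\it Ann. Math. Statist.} 36 (1965), 454--456.
\bibitem{KDLMW21} K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey and M. J. Wainwright, Near-optimal inference in adaptive linear regression, arXiv:2107.02266.
\bibitem{LW82} T. L. Lai and C. Z. Wei, Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems, {\it Ann. Statist.} 10 (1982), 154--166.
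\bibitem{LvLiu14} J. Lv and J. S. Liu, Model selection principles in misspecified models, {\it J. R. Stat. Soc. B} 76 (2014), 141--167.
\bibitem{Mat95} P. Mattila, {\it Geometry of Sets and Measures in Euclidean Spaces}, Cambridge University Press, 1995.
\bibitem{MF95} N. Merhav and M. Feder, A strong version of the redundancy-capacity theorem of universal coding, {\it IEEE Trans. Inform. Theory} 41 (1995), 714--722.
\bibitem{NR94} K. Nassiri-Toussi and W. Ren, On the convergence of least squares estimates in white noise, {\it IEEE Trans. Automat. Control} 39 (1994), 364--368.
\bibitem{PP03} W. Ploberger and P. C. B. Phillips, Empirical limits for time series econometric models, {\it Econometrica} 71 (2003), 627--673.
\bibitem{Pot89} B. M. P\"otscher, Model selection under nonstationarity: autoregressive models and stochastic linear regression models, {\it Ann. Statist.} 17 (1989), 1257--1274.
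\bibitem{Ris86} J. Rissanen, Stochastic complexity and modeling, {\it Ann. Statist.} 14 (1986), 1080--1100.
\bibitem{Sch78} G. Schwarz, Estimating the dimension of a model, {\it Ann. Statist.} 6 (1978), 461--464.
\bibitem{Ste77} J. Sternby, On consistency for the method of least squares using martingale theory, {\it IEEE Trans. Automat. Control} 22 (1977), 346--352.
\bibitem{Wei92} C. Z. Wei, On predictive least squares principles, {\it Ann. Statist.} 20 (1992), 1--42.
\bibitem{WWR23} J. Whitehouse, Z. S. Wu and A. Ramdas, Time-uniform self-normalized concentration for vector-valued processes, arXiv:2310.09100.
\bibitem{YSZ19} X. Yang, S. Song and H. Zhang, Law of the iterated logarithm and model selection consistency for GLMs with independent and dependent responses, arXiv:1908.03676.
\end{thebibliography}

\end{document}
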